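\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE \bf On stability of heterogeneous routing games\\ with unequal revision rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The logit dynamics of heterogeneous routing games with continuously differentiable non-decreasing delays is studied when the populations revise their routes at different rates. For equal rates, the fixed point is known to be globally asymptotically stable on series compositions of multigraphs with parallel routes. It is proved that this guarantee survives a small difference of rates, uniformly over all games, if and only if every component has at most three routes. In that case, any ratio below $13/12$ between the largest and the smallest rate is tolerated. Otherwise, for every ratio above $1$, some game with affine delays has a periodic orbit. Local stability is more robust: the critical ratio is infinite on three parallel routes, exactly $9$ on four, and $1+\Theta(1/E)$ on $E$ routes.
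\end{abstract}

\section{INTRODUCTION}

Routing games describe a continuum of users who cross a congested network, each one looking for a route of least delay. Their equilibria go back to Wardrop \cite{wardrop}. When all users have the same delay functions, the equilibria minimize a convex potential \cite{beckmann}, and an entropic perturbation of this potential is a Lyapunov function for the logit dynamics \cite{sandholm}.

When the delay functions depend on the population of the user, there is in general no potential, and the topology of the network becomes important. It decides whether the aggregate equilibrium flows are always unique \cite{milchtaich}, and on some small networks the logit dynamics has several stable fixed points \cite{cct}. On the positive side, Cianfanelli and Como \cite{cc19} proved that on multigraphs with parallel routes, and on their series compositions, the logit dynamics has a globally asymptotically stable fixed point. This holds for any number of populations, any non-decreasing delays and any noise level. In \cite{cc23} they extended the result to monotone separable population games.

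In these works the populations differ in their preferences, but they all revise their routes equally often. The proofs depend on this assumption: it makes the aggregate flows obey an autonomous system, which turns out to be a contraction. However, a driver who follows a navigation app and a driver who follows a habit are likely to differ in both respects. Since revision rates do not move the fixed point, one may expect that nearly equal rates are harmless. In this work we ask how different the rates can be before the guarantee of \cite{cc19} is lost.

The answer depends on the number of parallel routes, which plays no role in \cite{cc19}. Let $\rho$ be the ratio between the largest and the smallest rate. With at most three routes per component, global stability holds in every game if $\rho<13/12$. With four routes there is no such margin: for every $\rho>1$ we construct a game, with seven populations and affine delays depending on $\rho$, whose dynamics has a periodic orbit. For $\rho<9$ this cannot be detected by linearization, since we show that $9$ is the exact threshold for local stability on four routes. On $E$ routes the local threshold is $1+\Theta(1/E)$.

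Heterogeneous revision protocols were studied by Zusai \cite{zusai}, with stability results for potential games. The closest work on unequal speeds is that of Ghosh \cite{ghosh}, on best-response dynamics with finitely many players. He shows that arbitrarily small differences of speed can create periodic orbits in socially concave games, which converge for equal speeds. For atomic routing with user-specific delays, he proves convergence on two parallel links for all speeds, and non-convergence on three links already for equal speeds. The nonatomic model behaves differently, since for equal rates it is stable on any number of links. We are not aware of earlier results on its robustness to unequal rates.

Section II introduces the model and recalls what is known for equal rates. Section III states the two main theorems and derives them from four propositions. Section IV describes the games in which stability fails, and Section V lists some open questions. The propositions are proved in the appendices.

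\subsection{Notation}
We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The $l_1$-norm and the maximum norm are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $\delta^{(j)}$ is the $j$-th unit vector. A matrix is \emph{Metzler} if its off-diagonal entries are non-negative. The logistic function is $\Lambda(a)=1/(1+e^{-a})$. All graphs are directed multigraphs. Openness and stability are relative to the set of admissible flows.

\section{MODEL DESCRIPTION}

Let $\mathcal{G}$ be a multigraph with one origin and one destination, and let $\mathcal{R}$ be its set of routes. A \emph{heterogeneous routing game} on $\mathcal{G}$ consists of a finite set $\mathcal{P}$ of populations, a throughput $\tau^p>0$ for each of them, and a delay function $d_e^p:\R_+\to\R_+$ for each edge and population. Throughout, delay functions are \emph{continuously differentiable} and \emph{non-decreasing}. Let $\tau=\sum_p\tau^p$.

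The route flow $z^p\in\R_+^{\mathcal{R}}$ is \emph{admissible} if its entries sum to $\tau^p$. The aggregate flow $f_e$ on an edge is the sum of $z_r^p$ over all populations and all routes containing $e$. The cost of route $r$ for population $p$ is $c_r^p(f)=\sum_{e\in r}d_e^p(f_e)$.

Each user of population $p$ revises her route at a constant \emph{rate} $\lambda_p>0$, and makes a logit choice with inverse noise $\eta>0$. The resulting mean-field dynamics is
\begin{equation}\label{general}
\dot z_r^p=\lambda_p\left(\tau^p\frac{\exp(-\eta c_r^p(f))}{\sum_{s\in\mathcal{R}}\exp(-\eta c_s^p(f))}-z_r^p\right).
\end{equation}
The compact convex set $\mathcal{X}$ of admissible flows is forward invariant.

\begin{definition}[Spread]
The \emph{spread} of the rates is $\rho=\max_p\lambda_p/\min_p\lambda_p$.
\end{definition}
\medskip

After rescaling time, we always assume that $\min_p\lambda_p=1$.

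\begin{definition}[Simple multigraphs and width]
A multigraph is \emph{simple} if no edge lies on two routes. A \emph{series composition} of one or more simple multigraphs, called its components, is obtained by identifying the destination of each with the origin of the next. Its \emph{width} is the largest number of routes of a component.
\end{definition}
\medskip

In a simple multigraph, a route can be replaced by one edge carrying the sum of its delays. Conversely, the delay of that edge can be split evenly along the route. It is therefore enough to consider $E$ parallel edges, where (\ref{general}) becomes
\begin{equation}\label{system}
\dot f^p=\lambda_p\big(F^p(f)-f^p\big),\qquad f=\sum_p f^p,
\end{equation}
with
\begin{equation*}
F_e^p(f)=\tau^p\frac{\exp(-\eta d_e^p(f_e))}{\sum_{j=1}^E\exp(-\eta d_j^p(f_j))}.
\end{equation*}

\subsection{The fixed point and the case of equal rates}
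By \cite[Theorem 1]{cc19}, if $\mathcal{G}$ is a series composition of simple multigraphs and $\rho=1$, then (\ref{general}) has a unique fixed point, which is globally asymptotically stable. The fixed points of (\ref{general}) do not depend on the rates. Hence, on these graphs, the fixed point is unique for all rates, and only its stability is in question.

\section{Unequal rates and stability}

Our main result identifies the graphs on which the theorem of \cite{cc19} is robust.

\begin{theorem}[Global stability]\label{thm_global}
Let $\mathcal{G}$ be a series composition of simple multigraphs, and let $\eta>0$.
\begin{enumerate}
\item If the width is at most $2$, the fixed point of (\ref{general}) is globally asymptotically stable for every game and all rates.
\item If the width is $3$, the same holds for every game and all rates with $\rho<13/12$.
\item If the width is at least $4$, then for every $\rho>1$ there is a game with seven populations, strictly increasing affine delays and rates in $\{1,\rho\}$, for which (\ref{general}) has a non-constant periodic orbit. Moreover, the aggregate flows fail to converge from a non-empty open set of initial conditions.
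\end{enumerate}
\end{theorem}
\medskip

The first item is elementary, and is analogous to known results on scalar aggregative games (see \cite{ghosh} and its references). The main content is the contrast between the other two. The constant $13/12$ does not depend on the noise, on the steepness of the delays or on the number of populations.

The second result concerns the linearization.

\begin{theorem}[Local stability]\label{thm_local}
Let $\mathcal{G}$ be simple with $E\ge2$ routes, and let $\eta>0$. Let $\rho_E$ be the supremum of the numbers $r$ such that the fixed point is locally exponentially stable for every game and all rates with $\rho\le r$. Then
\begin{equation*}
\rho_2=\rho_3=+\infty,\qquad \rho_4=9,
\end{equation*}
and, for $E\ge4$ and $\theta_E=3\pi/(4E-6)$,
\begin{equation*}
1+\frac2E\le\rho_E\le\frac{1+\sin\theta_E}{1-\sin\theta_E}=1+\frac{3\pi}{2E}+O(E^{-2}).
\end{equation*}
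\end{theorem}
\medskip

Thus, on four routes with $1<\rho<9$, the periodic orbit of Theorem \ref{thm_global} coexists with a unique and locally stable fixed point.

We first record what remains of the contraction argument when the rates differ. We then state three propositions on parallel edges and one on series composition.

Let $(\tilde f^p)_p$ be the fixed point of (\ref{system}), with aggregate $\tilde f$. Set $x^p=f^p-\tilde f^p$, $x=\sum_px^p$, and
\begin{equation*}
h^p(x)=\lambda_p\big(F^p(\tilde f+x)-F^p(\tilde f)\big),\qquad h=\sum_ph^p.
\end{equation*}
These maps are defined on the box $\{x:\tilde f+x\ge0\}$. With $\bar\lambda=(1+\rho)/2$, the dynamics gives
\begin{gather}
\dot x^p=h^p(x)-\lambda_px^p,\label{dev}\\
\dot x=h(x)-\bar\lambda x-q,\qquad q=\sum_p(\lambda_p-\bar\lambda)x^p.\label{agg}
\end{gather}
The next lemma is the $l_1$-contraction principle of \cite{cc19}, \cite{lovisari}, with a forcing term.

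\begin{lemma}[Monotonicity and contraction]\label{lemma}
\begin{enumerate}
\item We have $h^p(0)=0$ and $\sum_eh_e^p=0$. The function $h_e^p$ is non-increasing in $x_e$ and non-decreasing in $x_j$ for $j\ne e$.
\item Let $J(t)$ be Metzler with zero column sums, let $a>0$, and let $\dot v=(J(t)-aI)v+g(t)$, with $J$ and $g$ continuous. Then, for $t\ge t_0$,
\begin{equation*}
\|v(t)\|_1\le e^{-a(t-t_0)}\|v(t_0)\|_1+\frac1a\sup_{[t_0,t]}\|g\|_1.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from the formula for $F^p$. The transition matrix of $J(t)$ is column stochastic, so the second follows by variation of constants.
\end{proof}

\begin{remark}\label{rem}
Write $h(x)=Jx$, with $J$ the average of the Jacobian of $h$ between $0$ and $x$. Then Lemma \ref{lemma} and (\ref{agg}) give
\begin{equation*}
\limsup_{t\to\infty}\|x\|_1\le\frac{\rho-1}{\rho+1}\,\limsup_{t\to\infty}\sum_p\|x^p\|_1.
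\end{equation*}
The last upper limit is at most $2\tau$. Hence aggregate oscillations are small compared with $\tau$ when $\rho$ is close to $1$, although those of single populations need not be (Example \ref{ex_ring}). It is also at most $\ell\limsup\|x\|_1$, where $\ell$ is the sum of the Lipschitz constants of the maps $F^p$. Hence a given game converges as soon as $\ell(\rho-1)<\rho+1$, and the game in item 3 of Theorem \ref{thm_global} has to depend on $\rho$. This estimate does not imply item 2, because $\ell$ is unbounded over games and noise levels.
\end{remark}
\medskip

\begin{proposition}[Two and three edges]\label{prop_three}
The fixed point of (\ref{system}) is globally asymptotically stable if $E\le2$, and also if $E=3$ and $\rho<13/12$.
\end{proposition}
\medskip

For small spread, an oscillation needs large opposite exchanges of users that almost cancel in the aggregate. With three edges, we show that such an exchange between two edges forces the inflow of every population into the third edge to be essentially largest when that edge is emptiest. This restoring effect excludes the oscillation. See Appendix A.

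\begin{proposition}[Four or more edges]\label{prop_four}
Item 3 of Theorem \ref{thm_global} holds on $E\ge4$ parallel edges.
\end{proposition}
\medskip

The game is given in Example \ref{ex_ring} and analyzed in Appendix B. For the linearization, define
\begin{equation*}
\Phi_E(\rho,t)=(E-2)\arctan(\rho t)-(E-1)\arctan t.
\end{equation*}

\begin{proposition}[Spectrum]\label{prop_spec}
Let $E\ge2$.
\begin{enumerate}
\item If the Jacobian of (\ref{system}) at the fixed point has an eigenvalue with non-negative real part, then $\rho>1+2/E$. If in addition $E\le4$, then $\Phi_E(\rho,t)\ge\pi/2$ for some $t>0$.
\item If $\Phi_E(\rho,t)>\pi/2$ for some $t>0$, then some game with strictly increasing affine delays and rates in $\{1,\rho\}$ has a linearly unstable fixed point.
\end{enumerate}
\end{proposition}
\medskip

The proof, in Appendix C, adapts to complex weights the polygon method of Dmitriev and Dynkin for the eigenvalues of stochastic matrices \cite{dd}.

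\begin{proposition}[Series composition]\label{prop_series}
Let $\mathcal{G}$ be a series composition of simple multigraphs. If the fixed point is globally asymptotically stable on every component, then it is so on $\mathcal{G}$. If one component has a non-constant periodic orbit, or a non-empty open set of initial conditions with non-convergent aggregate flows, then the same is true of $\mathcal{G}$.
\end{proposition}
\medskip

This follows from the decoupling argument of \cite{cc19}; see Appendix D. The two theorems now follow.

\begin{proof}[of Theorem \ref{thm_global}]
Items 1 and 2 follow from Propositions \ref{prop_three} and \ref{prop_series}. For item 3, use Proposition \ref{prop_four} on a component with at least four routes, put arbitrary strictly increasing affine delays on the other components, and apply Proposition \ref{prop_series}.
\end{proof}

\begin{proof}[of Theorem \ref{thm_local}]
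We apply Proposition \ref{prop_spec}. It gives $\rho_E\ge1+2/E$ directly. For $E\le3$ we always have $\Phi_E<\pi/2$, so $\rho_E=+\infty$.

For $E=4$, the derivative of $\Phi_4(9,t)$ is $18/(1+81t^2)-3/(1+t^2)$, so the maximum is attained at $t=1/\sqrt{15}$ and lies in $(0,\pi)$. At this point,
\begin{equation*}
(1+9it)^2(1-it)^3=\Big(-\frac{22}{5}+18it\Big)\Big(\frac45-\frac{44}{15}it\Big)
\end{equation*}
has zero real part. The maximum is therefore $\pi/2$. Since $\Phi_4$ is strictly increasing in $\rho$, we get $\rho_4=9$.

For the upper bound, take $t=\rho^{-1/2}$ and $\theta=\arctan(\rho t)-\arctan t$. Then $\sin\theta=(\rho-1)/(\rho+1)$ and $\arctan t=\pi/4-\theta/2$. Hence $\Phi_E(\rho,t)=(E-3/2)\theta-\pi/4$, which exceeds $\pi/2$ when $\theta>\theta_E$.
\end{proof}

\section{Examples}

We now give the games behind the negative results. The first one oscillates for a prescribed spread, however small. The second one has an unstable fixed point.

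\begin{example}[A ring of three memories]\label{ex_ring}
Suppose that a slow and a fast population are pushed in opposite directions between the same two edges. They can trade places on a large scale while the aggregate flow hardly moves. When the push stops, the fast population returns first, and the lag of the slow one keeps the aggregate flow displaced for a long time. The pair thus acts as a fading memory. Four edges leave room for three such pairs, which can be arranged so that the fading of one memory recharges another. The resulting cycle is similar to those of the switching networks of Glass and Pasternack \cite{glass}.

Fix $\rho>1$, $\eta>0$ and $E\ge4$. Let
\begin{gather*}
\kappa=\tfrac1{50},\qquad K=10^4,\qquad N=4K/\kappa,\\
B=K/(\rho-1),\qquad M=K+B+2,\\
\alpha=(-\tfrac12,\tfrac32,\tfrac52),\qquad\beta=(2,3,2),
\end{gather*}
and choose $\gamma>0$ such that
\begin{equation}\label{gamma}
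M\Lambda(-\gamma\kappa)\le\kappa/4.
\end{equation}
The large constants $L$, $C$, $D$ are chosen afterwards, in this order. There are seven populations, where $k=1,2,3$:
\begin{center}
\begin{tabular}{cccc}
population & rate & throughput & own edges\\ \hline
$k$ & $1$ & $\rho NB$ & $k,\ k+1$\\
$k+3$ & $\rho$ & $NM$ & $k,\ k+1$\\
$7$ & $\rho$ & $L$ & $1,2,3,4$
\end{tabular}
\end{center}
Let $f^0$ be the aggregate flow obtained when populations $1,2,3$ use only their odd own edge, populations $4,5,6$ use only their even own edge, and population $7$ splits evenly among its own edges. Writing $\Delta_e=f_e-f_e^0$, the delays on own edges are
\begin{align*}
d_k^k&=C+\frac\gamma\eta\big(\Delta_k-(-1)^k\alpha_k\big),& d_{k+1}^k&=C,\\
d_{k+1}^{k+3}&=C+\frac\gamma\eta\big(\Delta_{k+1}+(-1)^k\beta_k\big),& d_k^{k+3}&=C,\\
d_e^7&=C+\frac{4(N-1)}{\eta L}\Delta_e,& e&\le4.
\end{align*}
The constant $C$ makes them non-negative. On all other edges the delay is $D$. Finally, we add $f_e/D$ to every delay $d_e^p$, so that all slopes are positive.

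Appendix B shows that this game has a periodic orbit. Along it, the share of each slow population on its even own edge swings between at most $\kappa/K$ and at least $1/2$.
\end{example}
\medskip

\begin{example}[A chain of lags]\label{ex_chain}
Give each population unit throughput, a positive probability vector $\pi^p$ and a positive vector $\mu^p$. Let $\tilde f=\sum_p\pi^p$ and
\begin{equation*}
d_e^p(f_e)=C+\eta^{-1}\big(\mu_e^p(f_e-\tilde f_e)-\log\pi_e^p\big),
\end{equation*}
with $C$ large. The fixed point is $\tilde f^p=\pi^p$, and the Jacobian of $F^p$ there is
\begin{equation*}
Q^p=-\big(\mathrm{diag}(\pi^p)-\pi^p(\pi^p)^\top\big)\mathrm{diag}(\mu^p).
\end{equation*}
For $j\neq k$, if $\pi^p\to(\delta^{(j)}+\delta^{(k)})/2$ and $\mu^p\to4g\delta^{(j)}$, then $Q^p$ tends to $g(\delta^{(k)}-\delta^{(j)})(\delta^{(j)})^\top$. We call this limit a \emph{transfer} $j\to k$ with gain $g$.

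Let $m=E-1$ and $\chi,\epsilon>0$. For each $j<m$, take a transfer $j\to j+1$ with gain $\epsilon^{-j}$ and rate $1$, and a transfer $j+1\to j$ with gain $\epsilon^{-j-1}$ and rate $\rho$. Add a transfer $m\to E$ with gain $\chi\epsilon^{1-m}$ and rate $1$. Each pair of opposite transfers makes the flow on edge $j+1$ lag behind the flow on edge $j$. Appendix C shows that the accumulated lag causes instability, for suitable $\chi$ and $\epsilon$, when $\Phi_E(\rho,t)>\pi/2$ for some $t>0$.
\end{example}

\section{Conclusions and future works}

Among series compositions of simple multigraphs, global stability of the logit dynamics tolerates a game-independent spread of the revision rates exactly when the width is at most three. For larger width, exact equality of the rates cannot be replaced by any bound on their ratio. Local stability tolerates a positive margin on every simple multigraph, and this margin is of order $1/E$.

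Several questions remain open. The constant $13/12$ is not optimized, and we do not know whether three routes are globally stable for every spread; by Theorem \ref{thm_local}, a counterexample cannot be linearly unstable. We have not determined the least number of populations needed in item 3 of Theorem \ref{thm_global}, nor whether the periodic orbit of Example \ref{ex_ring} is itself asymptotically stable. The exact value of $\rho_E$ for $E\ge5$ is also left open.

\section*{Appendix A}
\section*{Proof of Proposition \ref{prop_three}}

We use the following fact: for almost every time, the derivative of the maximum of two Lipschitz functions equals the derivative of either function that attains the maximum. For an edge $e$, let $U_e^\pm=\sum_p(x_e^p)^\pm$, so that $U_e^+-U_e^-=x_e$. By (\ref{dev}) and $\lambda_p\ge1$, almost everywhere,
\begin{equation}\label{U}
\dot U_e^\pm\le\sum_p\big(h_e^p(x)\big)^\pm-U_e^\pm.
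\end{equation}

\subsection*{Two edges}
The case $E=1$ is trivial. For $E=2$, let $V=\max\{U_1^+,U_1^-\}$. If $x_1\ge0$, then $V=U_1^+$ and $h_1^p(x)\le0$ for all $p$. If $x_1\le0$, then $V=U_1^-$ and $h_1^p(x)\ge0$ for all $p$. In both cases (\ref{U}) gives $\dot V\le-V$, which proves global exponential stability.

\subsection*{Three edges}
Let $\mathcal{K}$ be the intersection of the forward images of $\mathcal{X}$ under the dynamics. It is compact, and each of its points lies on a trajectory that stays in $\mathcal{K}$ for all $t\in\R$. It suffices to show that $\mathcal{K}$ is a single point. Indeed, the nested forward images then shrink to that point, and uniform attraction implies stability.

Let $\Omega\subset\R^3$ be the set of values of $x$ on $\mathcal{K}$. We use the norm $\|v\|=\|v\|_1/2$. For vectors with zero sum, $\|v\|=\sum_ev_e^+\ge\|v\|_\infty$. Define
\begin{equation*}
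A=\max_{z\in\Omega}\sum_p\|h^p(z)\|,\qquad\varepsilon=\tfrac32(\rho-1)<\tfrac18.
\end{equation*}
On $\mathcal{K}$ we have $x^p(t)=\int_0^\infty e^{-\lambda_ps}h^p(x(t-s))\,ds$, and so $\sum_p\|x^p\|\le A$. If $A=0$ we are done. We assume $A>0$ and derive a contradiction.

\emph{Step 1: the net response is small.}
On $\mathcal{K}$, (\ref{dev}) gives $\sum_p\|\dot x^p\|\le(1+\rho)A=2\bar\lambda A$. Hence
\begin{equation*}
\|q\|\le(\rho-1)A/2,\qquad\|\dot q\|\le(\rho-1)\bar\lambda A.
\end{equation*}
By (\ref{agg}), the bounded function $v=\dot x$ satisfies $\dot v=(J-\bar\lambda I)v-\dot q$, where $J$ is the Jacobian of $h$ at $x(t)$. Lemma \ref{lemma} with $t_0\to-\infty$ gives $\|\dot x\|\le(\rho-1)A$. Using (\ref{agg}) again, $\|h(z)-\bar\lambda z\|\le\varepsilon A$ on $\Omega$. In particular, for $z\in\Omega$,
\begin{equation}\label{net}
\begin{gathered}
z_e\le0\ \Rightarrow\ h_e(z)\le\varepsilon A,\\
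z_e\ge0\ \Rightarrow\ h_e(z)\ge-\varepsilon A.
\end{gathered}
\end{equation}

\emph{Step 2: two edges exchange large flows.}
Let $b\in\Omega$ attain $A$. Equation (\ref{dev}) and item 1 of Lemma \ref{lemma} are preserved by permuting the edges, and by replacing $x^p$ and $h^p(x)$ with $-x^p$ and $-h^p(-x)$. We may thus assume that $b$ lies in
\begin{equation*}
\Gamma=\{z\in\Omega:z_1\ge0,\ z_2\ge0\}.
\end{equation*}
On $\Gamma$ we have $z_3\le0$ and $h_3^p(z)\ge0$ for all $p$. For $y_1,y_2\ge0$ and $e=1,2$, let
\begin{equation*}
I_e(y_1,y_2)=\sum_p\big(h_e^p(y_1,y_2,0)\big)^+,
\end{equation*}
and write $I_e(z)=I_e(z_1,z_2)$ for $z\in\Gamma$. The function $I_1$ is non-increasing in $y_1$ and non-decreasing in $y_2$, and the opposite holds for $I_2$.

Let $z\in\Gamma$ and $z^\circ=(z_1,z_2,0)$. Since $h_3^p(z^\circ)\ge0$, we have $h_2^p(z^\circ)\le-h_1^p(z^\circ)$. Therefore
\begin{equation*}
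I_2(z)\le I_1(z)-h_1(z^\circ)\le I_1(z)-h_1(z).
\end{equation*}
By (\ref{net}) and symmetry,
\begin{equation}\label{balance}
|I_1(z)-I_2(z)|\le\varepsilon A\qquad\forall z\in\Gamma.
\end{equation}
Moreover, $A\le I_1(b)+I_2(b)+h_3(b)$ and $h_3(b)\le\varepsilon A$. Hence
\begin{equation}\label{large}
\min\{I_1(b),I_2(b)\}\ge(\tfrac12-\varepsilon)A>3\varepsilon A.
\end{equation}

In contrast, the exchange is small when $z_1$ and $z_2$ have opposite signs:
\begin{equation}\label{mixed}
z\in\Omega,\ z_1\le0\le z_2\ \Rightarrow\ I_1(0,z_2)\le\varepsilon A.
\end{equation}
Indeed, $I_1(0,z_2)=h_1(0,z_2,0)$. If $z_3\ge0$, this is at most $h_1(z)$. If $z_3\le0$, it is at most $-h_2(0,z_2,0)\le-h_2(z)$. In both cases (\ref{net}) applies. The same statement holds with the indices $1$ and $2$ exchanged.

\emph{Step 3: a dominating point.}
Let $m_0$ be the supremum of $\max\{z_1,z_2,0\}$ over $\Omega\setminus\Gamma$, with $m_0=0$ if this set is empty. Call $z\in\Omega$ \emph{low} if $z_1+z_2\le m_0$. Every point outside $\Gamma$ is low. By (\ref{mixed}) and continuity, $I_1(0,m_0)\le\varepsilon A$ or $I_2(m_0,0)\le\varepsilon A$.

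Every low point satisfies, possibly after exchanging the indices $1$ and $2$,
\begin{equation}\label{low}
I_1(0,z_2^+)\le\varepsilon A,\qquad I_2(z_1^+,z_2^+)\le2\varepsilon A.
\end{equation}
If $z\notin\Gamma$, say $z_1<0$, this follows from (\ref{mixed}) and $I_2(0,z_2^+)=0$. If $z\in\Gamma$, and say $I_1(0,m_0)\le\varepsilon A$, then $z_2\le m_0$ gives $I_1(z)\le I_1(0,z_2)\le\varepsilon A$, and (\ref{balance}) gives the second inequality.

Call $y\in\Gamma$ \emph{active} if both $I_1(y)$ and $I_2(y)$ exceed $2\varepsilon A$. Then
\begin{equation}\label{dominate}
y\text{ active},\ z\text{ low}\ \Rightarrow\ y_1>z_1,\ y_2>z_2.
\end{equation}
To see this, use (\ref{low}). If $y_2\le z_2^+$, then $I_1(y)\le I_1(0,z_2^+)\le\varepsilon A$, which is false. So $y_2>z_2^+$. If also $y_1\le z_1^+$, then $I_2(y)\le I_2(z_1^+,z_2^+)\le2\varepsilon A$, which is false as well.

By (\ref{large}), $b$ is active, and so it is not low. Let $c\in\Omega$ minimize $z_3$, that is, maximize $z_1+z_2$. Then $c$ is not low, so $c\in\Gamma$ and $c_3<0$. We claim that $c_1\ge z_1$ and $c_2\ge z_2$ for all low $z$. If $c_1\ge b_1$ and $c_2\ge b_2$, apply (\ref{dominate}) to $b$. Otherwise, say $c_2<b_2$, and thus $c_1>b_1$. Then $I_2(c)\ge I_2(b)>3\varepsilon A$, so $c$ is active by (\ref{balance}), and (\ref{dominate}) applies to $c$.

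Since also $z_3\ge c_3$, monotonicity gives
\begin{equation}\label{third}
\big(h_3^p(z)\big)^+\le h_3^p(c)\qquad\text{for all $p$ and all low $z$}.
\end{equation}

\emph{Step 4: conclusion.}
Let $H=h_3(c)\ge0$ and, along a trajectory in $\mathcal{K}$, let
\begin{equation*}
V=\max\{U_3^+,\,U_3^--m_0\}.
\end{equation*}
Recall that $U_3^--U_3^+=x_1+x_2$. When $x$ is low, $V=U_3^+$, and (\ref{U}), (\ref{third}) give $\dot V\le H-V$. Otherwise $x\in\Gamma$ and $V=U_3^--m_0$, and (\ref{U}) gives $\dot V\le-U_3^-\le H-V$. Since $V$ is bounded on $\R$, we obtain $U_3^+\le V\le H$ on $\mathcal{K}$.

At a point of $\mathcal{K}$ with $x=c$, the function $x_3(t)$ has a minimum, so $\dot x_3=0$. Therefore
\begin{equation*}
H=\sum_p\lambda_px_3^p\le c_3+(\rho-1)U_3^+\le c_3+(\rho-1)H.
\end{equation*}
This gives $c_3\ge(2-\rho)H\ge0$, which contradicts $c_3<0$.

\section*{Appendix B}
\section*{Proof of Proposition \ref{prop_four}}

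Consider the game of Example \ref{ex_ring}.

\emph{Step 1: reduced equations.}
We define some affine functions on $\mathcal{X}$. Let $w$ be the total flow that the populations place outside their own edges. For $k=1,2,3$, let $u_k\in[0,K]$ be $K$ times the share of population $k$ on its even own edge, and let
\begin{equation*}
y_k=(-1)^k(\Delta_1+\dots+\Delta_k).
\end{equation*}
Put $y_0=y_4=0$ and $\sigma_k=y_k+y_{k+1}$ for $k=0,\dots,3$. When $w=0$, we have $\Delta_k=(-1)^k\sigma_{k-1}$ for $k\le4$, and $\Delta=\sum_ky_kv_k$ with
\begin{equation*}
v_1=\delta^{(2)}-\delta^{(1)},\quad v_2=\delta^{(2)}-\delta^{(3)},\quad v_3=\delta^{(4)}-\delta^{(3)}.
\end{equation*}

Consider first the limit $D=\infty$, at states with $w=0$. Population $k$ chooses its even own edge with probability $s_k$, and population $k+3$ chooses its odd own edge with probability $r_k$, where
\begin{equation*}
s_k=\Lambda\big(\gamma(\alpha_k-\sigma_{k-1})\big),\qquad r_k=\Lambda\big(\gamma(\sigma_k-\beta_k)\big).
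\end{equation*}
For $e\le4$ and $\|y\|_\infty\le5$, Taylor's formula gives
\begin{equation*}
F_e^7=L/4-(N-1)\Delta_e+O(1/L).
\end{equation*}
Summing (\ref{system}) over the populations,
\begin{align*}
\dot f&=\sum_{p\le3}F^p+\rho\sum_{p\ge4}F^p-\rho f+(\rho-1)\sum_{p\le3}f^p\\
&=\rho N\sum_kG_k(y,u)v_k+O(1/L),
\end{align*}
where we used $(\rho-1)B=K$ and set
\begin{equation*}
G_k(y,u)=-y_k+u_k+Bs_k(y)-Mr_k(y).
\end{equation*}
Fix $L$ so large that the remainder contributes at most $\kappa/8$ to each $\dot y_k$. We also take $L$ so large that every pair $(u,y)$ with $u\in[0,K]^3$ and $\|y\|_\infty\le5$ occurs at a state with $w=0$. This is possible by adjusting the flow of population $7$.

Now let $D$ be finite. Let $w_0>0$ be $\rho$ times the maximum over $\mathcal{X}$ of the total mass that the vectors $F^p$ put outside own edges. Then $\dot w\le w_0-w$, so $\{w\le w_0\}$ is forward invariant. As $D\to\infty$, the maps $F^p$ converge uniformly on $\mathcal{X}$ and $w_0\to0$. By compactness, we can fix $D$ such that, whenever $w\le w_0$ and $\|y\|_\infty\le5$,
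\begin{equation}\label{reduced}
\begin{gathered}
|\dot u_k-Ks_k(y)+u_k|\le\kappa/4,\\
|\dot y_k/(\rho N)-G_k(y,u)|\le\kappa/4.
\end{gathered}
\end{equation}
In addition, $-u_k\le\dot u_k\le K-u_k$ on all of $\mathcal{X}$.

\emph{Step 2: the equation $G=0$.}
In each row of $\partial G/\partial y$, the diagonal entry plus the moduli of the other entries is at most $-1$. Hence, for every $u$, the equation $G(y,u)=0$ has at most one solution. It has one by Brouwer's theorem, since $s_k$ and $r_k$ are bounded. This solution $Y(u)$ is smooth by the implicit function theorem, and the same row bound shows that it is $1$-Lipschitz in the maximum norm.

In this step, let $u\in[0,K]^3$ and $y=Y(u)$. By (\ref{gamma}),
\begin{align}
\sigma_k\ge\beta_k+\kappa\ &\Rightarrow\ y_k\le-2+\kappa,\label{s1}\\
\sigma_k\le\beta_k-\kappa\ &\Rightarrow\ y_k\ge u_k-\kappa,\label{s2}\\
\sigma_{k-1}\ge\alpha_k+\kappa\ &\Rightarrow\ y_k\le u_k+\kappa.\label{s3}
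\end{align}
From (\ref{s2}) we get
\begin{equation}\label{s4}
y_k\ge\min\{u_k,\beta_k-y_{k+1}\}-\kappa.
\end{equation}
Use (\ref{s1}) and (\ref{s4}) for $k=3,2,1$, in this order. Each time, the hypothesis of (\ref{s1}) contradicts its conclusion and the bound on $y_{k+1}$. Hence $\sigma_k\le\beta_k+\kappa$ for $k=1,2,3$, and
\begin{gather*}
-\kappa\le y_3\le2+\kappa,\qquad-\kappa\le y_2\le3+2\kappa,\\
-1-3\kappa\le y_1\le2+2\kappa.
\end{gather*}
Since $y_{k+1}\ge-\kappa$ and $\beta_k\le3$, (\ref{s4}) also gives
\begin{equation}\label{s5}
u_k\ge4\ \Rightarrow\ |\sigma_k-\beta_k|\le\kappa.
\end{equation}

From now on, the indices of $u$ are taken modulo $3$. We claim that, for $k=1,2,3$,
\begin{align}
u_{k-1}\ge4\ &\Rightarrow\ \sigma_{k-1}\ge\alpha_k+\tfrac12-\kappa,\label{off}\\
u_{k+1}\ge4,\ u_{k-1}\le\kappa\ &\Rightarrow\ \sigma_{k-1}\le\alpha_k-\tfrac12+4\kappa.\label{on}
\end{align}
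For $k=2,3$, (\ref{off}) follows from (\ref{s5}). For $k=1$, the hypothesis $u_3\ge4$ gives $y_3\ge2-\kappa$, then $y_2\le1+2\kappa$, and then $y_1\ge-\kappa$ by (\ref{s4}).

By (\ref{off}) and (\ref{s3}), if $u_{j-1}\ge4$ and $u_j\le\kappa$, then $y_j\le2\kappa$. This yields the three cases of (\ref{on}):
\begin{itemize}
\item If $u_2\ge4$ and $u_3\le\kappa$, then $y_3\le2\kappa$. So $y_2\ge3-3\kappa$ by (\ref{s5}), and $\sigma_0=y_1\le-1+4\kappa$.
\item If $u_3\ge4$ and $u_1\le\kappa$, then $y_1\le2\kappa$ and $y_2\le1+2\kappa$. So $\sigma_1\le1+4\kappa$.
\item If $u_1\ge4$ and $u_2\le\kappa$, then $y_2\le2\kappa$. So $\sigma_2\le2+3\kappa$.
\end{itemize}

\emph{Step 3: an invariant tube.}
Let $\zeta=\|y-Y(u)\|_\infty$, and let $\mathcal{T}\subset\mathcal{X}$ be the set where $w\le w_0$ and $\zeta\le9\kappa$. On $\mathcal{T}$ we have $\|y\|_\infty<4$. By (\ref{reduced}), the row bound on $\partial G/\partial y$ and $\|\dot u\|_\infty\le K$, the upper right derivative of $\zeta$ is at most
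\begin{equation*}
-\rho N(\zeta-\kappa/4)+K\le-\rho N(\zeta-\kappa/2),
\end{equation*}
as long as $w\le w_0$ and $\|y\|_\infty\le5$. Thus $\mathcal{T}$ is forward invariant, and every trajectory starting in it has $\zeta\le\kappa$ for $t\ge1$.

On $\mathcal{T}$, each $\sigma_k$ is within $18\kappa$ of its value at $Y(u)$. Since $\frac12-22\kappa\ge\kappa$, the hypotheses of (\ref{off}) and (\ref{on}) imply $\sigma_{k-1}\ge\alpha_k+\kappa$ and $\sigma_{k-1}\le\alpha_k-\kappa$, respectively. By (\ref{gamma}) and (\ref{reduced}), on $\mathcal{T}$,
\begin{align}
u_{k-1}\ge4\ &\Rightarrow\ \dot u_k\le\kappa/2-u_k,\label{decay}\\
u_{k+1}\ge4,\ u_{k-1}\le\kappa\ &\Rightarrow\ \dot u_k\ge K-1-u_k.\label{charge}
\end{align}

\emph{Step 4: the cycle.}
With indices modulo $3$, let
\begin{equation*}
\mathcal{B}_k=\{u\in[0,K]^3:u_k\ge K/2,\ u_{k+1}=4,\ u_{k-1}\le\kappa\}.
\end{equation*}
Take a trajectory in $\mathcal{T}$ with $u_k(0)\ge K/2$ and $u_{k+1}(0)\le4$. Let $T\le\infty$ be the first time at which $u_k=4$. Set $t_1=\log(8/\kappa)$ and $t_2=t_1+\log3$. Since $\dot u_k\ge-u_k$,
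\begin{equation*}
T\ge\log(K/8)=\log1250>\log1200=t_2.
\end{equation*}
Three things happen in turn.
\begin{itemize}
\item On $[0,T]$, (\ref{decay}) applies to $u_{k+1}$. So $u_{k+1}\le\kappa/2+4e^{-t}$, and $u_{k+1}\le\kappa$ on $[t_1,T]$.
\item On $[t_1,T]$, (\ref{charge}) applies to $u_{k-1}$. So $u_{k-1}\ge\frac23(K-1)\ge K/2$ on $[t_2,T]$.
\item On $[t_2,T]$, (\ref{decay}) applies to $u_k$. So $T$ is finite and $\dot u_k(T)<0$.
\end{itemize}
Hence $u(T)\in\mathcal{B}_{k-1}$. Since the first crossing is transversal, $T$ depends continuously on the initial state.

It follows that every trajectory starting in $\mathcal{T}$ with $u_1\ge K/2$ and $u_2\le4$ visits $\mathcal{B}_3,\mathcal{B}_2,\mathcal{B}_1,\mathcal{B}_3,\dots$ forever. By the choice of $L$, this set of initial conditions has non-empty interior. By Step 3, $\sigma_0\le\alpha_1-\kappa$ at each visit to $\mathcal{B}_1$, and $\sigma_0\ge\alpha_1+\kappa$ at each visit to $\mathcal{B}_3$. Since $\sigma_0=f_1^0-f_1$, the aggregate flow does not converge.

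Finally, let $y^*=(-1,3,0)$. For $u\in\mathcal{B}_1$, Step 2 gives $-\kappa\le Y_3(u)\le2\kappa$, and then (\ref{s5}) for $k=2,1$ gives $\|Y(u)-y^*\|_\infty\le4\kappa$. Let $\Sigma\subset\mathcal{X}$ be the set where
\begin{equation*}
w\le w_0,\qquad u\in\mathcal{B}_1,\qquad\|y-y^*\|_\infty\le5\kappa.
\end{equation*}
It is non-empty, compact and convex, and it is contained in $\mathcal{T}$. After three of the above passages, a trajectory from $\Sigma$ has $u\in\mathcal{B}_1$ and $\zeta\le\kappa$, so it is back in $\Sigma$. This return map is continuous, and by Brouwer's theorem it has a fixed point. The corresponding trajectory is periodic and non-constant.

\section*{Appendix C}
\section*{Proof of Proposition \ref{prop_spec}}

The linearization is $\dot x^p=\lambda_p(Q^px-x^p)$, where the Jacobian $Q^p$ of $F^p$ at $\tilde f$ is Metzler with zero column sums. A number $s$ with $\re s\ge0$ is an eigenvalue if and only if
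\begin{equation}\label{W}
x=Wx,\qquad W=\sum_p\frac{\lambda_p}{s+\lambda_p}Q^p,
\end{equation}
has a non-zero solution. The eigenvector is then given by $x^p=\lambda_pQ^px/(s+\lambda_p)$, and each $x^p$ has zero sum.

\subsection*{Proof of item 1}
Let $\xi\ne0$ be a left null vector of $I-W$. Since the columns of $W$ sum to zero,
\begin{equation}\label{left}
\xi_j=\sum_{k\ne j}W_{kj}(\xi_k-\xi_j),\qquad j=1,\dots,E.
\end{equation}
Normalize $\xi$ so that an entry of largest modulus equals $1$. If $s$ were real, the right-hand side for this entry would have non-positive real part. So, after conjugation, $\omega=\operatorname{Im}s>0$. Define $0<\varphi_1\le\varphi_2<\pi/2$ by
\begin{equation*}
\tan\varphi_1=\frac{\re s+1}{\omega},\qquad\tan\varphi_2=\frac{\re s+\rho}{\omega},
\end{equation*}
and let $\theta=\varphi_2-\varphi_1$. Then $\tan\varphi_2\le\rho\tan\varphi_1$. Every non-zero off-diagonal entry of $W$ has argument in $[\varphi_1-\pi/2,\varphi_2-\pi/2]$.

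Let $\Pi\subset\mathbb{C}$ be the convex hull of the entries of $\xi$. By (\ref{left}) it is not a point. Let $S(\nu)=\max_j\re(e^{-i\nu}\xi_j)$ be its support function. The \emph{normal interval} of a vertex is the set of directions $\nu$ for which that vertex attains the maximum. These intervals have length at most $\pi$, and their lengths sum to $2\pi$. For a vertex $\xi_j\ne0$, write $\psi=\nu-\arg\xi_j$, so that $S(\nu)=|\xi_j|\cos\psi$ on its normal interval.

Suppose that $[\nu-\theta,\nu]$ lies in the normal interval of a vertex $\xi_j\ne0$. Multiply (\ref{left}) by $e^{-i(\nu+\varphi_1-\pi/2)}$. Each term on the right becomes a non-negative multiple of $e^{-i\nu'}(\xi_k-\xi_j)$ with $\nu'\in[\nu-\theta,\nu]$, and so has non-positive real part. Hence
\begin{equation}\label{key}
\sin(\psi+\varphi_1)\le0.
\end{equation}

\emph{The bound for all $E$.}
If $|\nu|<\varphi_1$, a maximizing vertex satisfies $|\xi_j|\cos\psi\ge\cos\nu$ and $|\xi_j|\le1$. So $|\psi|<\varphi_1$, and (\ref{key}) fails. Every such $\nu$ therefore lies within $\theta$ of the beginning of a normal interval. It follows that $2\varphi_1\le E\theta$. In particular $\theta>0$, and
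\begin{equation*}
\rho\ge\frac{\tan\varphi_2}{\tan\varphi_1}>\frac{\varphi_2}{\varphi_1}\ge1+\frac2E.
\end{equation*}

\emph{The bound for $E\le4$.}
We show that
\begin{equation}\label{goal}
(E-2)\theta\ge\pi/2+\varphi_1,
\end{equation}
which implies $\Phi_E(\rho,\tan\varphi_1)\ge\pi/2$.

The part of a normal interval where $S>0$, if non-empty, is an arc. Along it, $\psi$ increases with unit speed from a value $\psi_{\rm in}\ge-\pi/2$ to a value $\psi_{\rm out}\le\pi/2$. By (\ref{key}),
\begin{equation}\label{step}
\psi_{\rm out}\le\max\{\psi_{\rm in}+\theta,\,-\varphi_1\}.
\end{equation}
This arc is therefore shorter than $\pi/2$. Since $E\le4$, the function $S$ is not positive everywhere.

Traverse counterclockwise a maximal open arc on which $S>0$, and let $n$ be the number of vertices met. Each is met once. The angle $\psi$ starts at $-\pi/2$ and ends at $\pi/2$. At each change of vertex it jumps down, because the argument of the maximizing vertex increases when $S>0$. Since $-\pi/2+\theta<-\varphi_1$, (\ref{step}) gives $\psi_{\rm out}\le-\varphi_1+(k-1)\theta$ at the $k$-th vertex. Hence
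\begin{equation*}
(n-1)\theta\ge\pi/2+\varphi_1,
\end{equation*}
and in particular $n\ge3$. If $n<E$, this proves (\ref{goal}).

Let $n=E$. If the $k$-th vertex, with $1<k<n$, has a normal interval longer than $\theta$, then $\psi_{\rm out}\le-\varphi_1$ there. The same count gives $(n-k)\theta\ge\pi/2+\varphi_1$, and (\ref{goal}) follows.

Suppose instead that all these intervals have length at most $\theta$. At the last vertex, (\ref{step}) gives $\pi/2-\theta\le\psi_{\rm in}<\pi/2$, so that $\sin(\psi_{\rm in}+\theta+\varphi_1)>0$. By (\ref{key}), the whole normal interval of this vertex is also no longer than $\theta$. That of the first vertex is no longer than $\pi$, so $(E-1)\theta\ge\pi$. Thus $(E-2)\theta\ge\pi-\theta>\pi/2+\varphi_1$, and (\ref{goal}) holds again.

\subsection*{Proof of item 2}
Let $m=E-1$, $a=1/(s+1)$ and $b=\rho/(s+\rho)$. The function
\begin{equation*}
m\arg(s+1)-(m-1)\arg(s+\rho)
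\end{equation*}
is continuous on the closed right half-plane. It vanishes on the real axis, and it equals $\pi/2+\Phi_E(\rho,t)>\pi$ at $s=i/t$. So it equals $\pi$ at some $s_0$ with $\re s_0>0$. At $s_0$ we then have $b^{m-1}+\chi a^m=0$ for some $\chi>0$.

Take the transfers of Example \ref{ex_chain} with this $\chi$. For $j\le m$, put $x_j=\epsilon^{j-1}v_j$ and sum the first $j$ equations in (\ref{W}). This gives
\begin{gather*}
av_j-bv_{j+1}+\sum_{k\le j}\epsilon^kv_k=0\qquad(j<m),\\
\chi av_m+\sum_{k\le m}\epsilon^{k-1}v_k=0.
\end{gather*}
The remaining equation only determines $x_E$. The determinant of this system is a polynomial in $\epsilon$, $a$ and $b$. At $\epsilon=0$ it equals $\pm(b^{m-1}+\chi a^m)$, which has an isolated zero at $s_0$. By Hurwitz's theorem, for small $\epsilon>0$ the determinant has a zero with positive real part. Fix such an $\epsilon$. By continuity of eigenvalues, the instability persists when the transfers are replaced by close enough matrices $Q^p$ of the games in Example \ref{ex_chain}.

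\section*{Appendix D}
\section*{Proof of Proposition \ref{prop_series}}

A route of $\mathcal{G}$ consists of one route per component, and its cost is the sum of their costs. The logit probabilities in (\ref{general}) are therefore products of the logit probabilities of the components. Summing (\ref{general}) over the choices in all components but one shows that the marginal flows on each component solve (\ref{system}), with the same rates.

Given the aggregate edge flows, (\ref{general}) is a stable linear equation $\dot z^p=\lambda_p(Z^p(f)-z^p)$, where $Z^p$ is continuous. If the fixed point of every component is globally asymptotically stable, then $f$ converges uniformly over the compact set $\mathcal{X}$. Hence so does $z$, and the fixed point on $\mathcal{G}$ is globally asymptotically stable.

If one component has a non-constant periodic orbit, keep the others at their fixed points. Then
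\begin{equation*}
z^p(t)=\int_0^\infty\lambda_pe^{-\lambda_ps}Z^p(f(t-s))\,ds
\end{equation*}
has the prescribed marginals, and is a non-constant periodic solution of (\ref{general}). Finally, the map from $\mathcal{X}$ to the admissible flows of a component is continuous and onto. The preimage of a non-empty open set of non-convergent initial conditions is thus a set of the same kind.

\end{document}
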